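# CLOSURE AND NECESSITY RESULTS ON OPTIMIZATION OF SEPARABLE FUNCTIONALS UNDER OVERLAPPING MARGINAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional $E(q)=\int e(x,q(x))\,d\mu$ is maximized while the marginals of cost densities $c_i(x,q(x))$ under maps $\pi_1,\dots,\pi_k$ are held fixed. The maps are assumed to satisfy a conditional absolute continuity condition. It holds for all linear maps of Euclidean space with Lebesgue measure, and for all coordinate projections, overlapping or not, of a product measure space. We prove that the sums $\sum p_i\,(g_i\circ\pi_i)$, with arbitrary fixed measurable weights $p_i$, form a space which is closed in measure. For Borel integrands, with either nonatomic fibers or convexity, it follows that an optimum of finite value has measurable multipliers under which its Lagrangian dominates, almost everywhere, that of each allocation of the same cost. This needs no constraint qualification, boundedness or continuity. If the cost is interior in a pointwise sense, the optimum maximizes the Lagrangian over all alternatives. For quotient maps of a second countable locally compact abelian group, the latter rule is necessary in all convex problems with interior cost if and only if all sums of the kernels are closed. The closure theorem also gives the product form of entropy minimizers on their supports. The multipliers need not be integrable, and the rule alone is not sufficient for optimality.

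## 1. Introduction

We consider allocations $q^*$ which maximize $E(q)=\int_X e(x,q(x))\,d\mu$, where $q(x)\in Y(x)$, under $k$ families of cost constraints. The $i$th family fixes the integral of $c_i(x,q(x))$ over almost every fiber of a map $\pi_i$. For example, effort spread over space and time may have one budget for each instant and another for each location. The question is whether there are measurable prices $\lambda_i$ such that

$$q^*(x)\ \text{ maximizes }\ e(x,\cdot)-\sum_{i=1}^k\lambda_i(\pi_i x)\cdot c_i(x,\cdot)\quad\text{for a.e. }x. \tag{1.1}$$

For finitely many scalar constraints, i.e., constant $\pi_i$, Wagner and Stone [21, Corollary 5.2] proved the necessity of (1.1), extending Aumann and Perles [3]. Their main hypotheses are Borel integrands, a cost interior to its range, and either a nonatomic measure or convexity. A single family of constraints, such as a budget for each instant, occurs in search for moving targets [20].

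With several families that cross one another, a new difficulty appears. Duality provides only approximate multipliers $\lambda^n_i$. It controls their combined effect on the Lagrangian, while the separate terms may diverge and cancel. One must therefore know that a limit of sums

$$p_1(x)g_1(\pi_1x)+\dots+p_k(x)g_k(\pi_kx) \tag{1.2}$$

is another such sum, with measurable $g_i$. The weights $p_i$ come from the integrands, so they are merely measurable and may vanish on arbitrary sets. Theorem 5.3 shows that this closure property is equivalent to the necessity of (1.1) in convex problems with interior cost.

The main result is Theorem 4.4, which establishes the closure property under Condition (β) of § 2. That condition concerns only the maps and the measure. It covers any finite family of linear maps of Euclidean space and any finite family of coordinate projections of a product measure space. Theorem 5.2 deduces the multiplier rule, and its first part has no constraint qualification. Theorem 6.1 shows that, for quotient maps of groups, Condition (β) is also necessary. Existence of optima is not treated.

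The closure question has its own history. Csiszár [9] showed that the logarithm of a minimum entropy density is a limit of sums of the constraint functions. Passing from there to a product formula is delicate even for two marginals. For two marginals and a measure absolutely continuous with respect to a product, the step was justified by Borwein and Lewis [7] and Rüschendorf and Thomsen [17]; it can fail for singular measures. Results for more marginals, under further conditions, are in [7] and [18]. Carlier and Laborde [8] treat several nonoverlapping marginals with a kernel bounded above and away from zero, and Austin [4] studies unweighted sums on a whole compact abelian group. Closure in $L^p$ is a different matter. It holds under compactness or angle conditions [10], [11], but it can fail for linear maps on convex domains [6]. We know of no earlier theorem which allows arbitrary overlapping marginals, or arbitrary linear maps, on an arbitrary measurable set, even without weights.

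The proof has two stages. In § 3 we discard a set of small measure so that the sums, and all their partial sums, form closed subspaces of $L^2$. In § 4 we show that representations valid off smaller and smaller sets can be adjusted to converge. Borrowed devices are credited where they are used. In particular, Lemma 5.1 is a Lyapunov-type statement of a known kind (see [2] for products and [12] for linear projections), included because Theorem 5.2 needs it in the present setting.

## 2. Preliminaries

Let $\mu$ be a probability measure on a standard Borel space $X$. Null sets are ignored. By $L^0$ we mean finite measurable functions with the complete metrizable topology of convergence in measure, and **cl** denotes closure in that topology.

Fix Borel maps $\pi_1,\dots,\pi_k$ from $X$ into standard Borel spaces. Let $\mathscr F_i$ be the σ-algebra generated by $\pi_i$, and let $M_i$ be conditional expectation given $\mathscr F_i$. Functions of $\pi_i$ are regarded as $\mathscr F_i$-measurable functions on $X$. The maps have the *closure property* if, for all $m,m_1,\dots,m_k$ and all measurable $m\times m_i$ matrix functions $p_i$, the space

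$$V=\Big\{\sum_i p_ig_i:\ g_i\in L^0(\mathscr F_i;\mathbb R^{m_i})\Big\}$$

is closed in $L^0(X;\mathbb R^m)$.

We write $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$.

**Condition (β).** *There are Borel maps $\pi_S$, for nonempty $S\subset\{1,\dots,k\}$, with σ-algebras $\mathscr F_S$, conditional expectations $M_S$ and conditional measures $\mu^S_x$, such that $\pi_{\{i\}}=\pi_i$ and $\mathscr F_R\subset\mathscr F_S$ when $S\subset R$. Moreover, for each $S$ and $j$ there is a Borel function $\kappa_{S,j}\ge0$ with*

$$M_jM_Sf(x)=\int\kappa_{S,j}(x,x')f(x')\,d\mu_x^{S+j}(x')\quad\text{for bounded } f. \tag{2.1}$$

In words, resample a point given $\pi_j$ and then resample the result given $\pi_S$. The law of the outcome must be absolutely continuous with respect to one resampling given $\pi_{S+j}$. Densities of such measurable families of measures can always be chosen jointly measurable.

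*Remark* 2.1. Condition (β) holds in the following cases.

(i) $\mu$ is a product measure and $\pi_i$ retains the coordinates in a set $I_i$. Let $\pi_S$ retain those in $\bigcap_{i\in S}I_i$. Then $\kappa_{S,j}=1$.

(ii) $X$ is a second countable locally compact abelian group, $\mu$ is equivalent to Haar measure, $\pi_i$ is the quotient map by a closed subgroup $K_i$, and every $K_S=\sum_{i\in S}K_i$ is closed. Let $\pi_S$ be the quotient map by $K_S$. Then $\mu^S_x$ is equivalent to Haar measure on $x+K_S$. Addition is an open homomorphism of $K_j\times K_S$ onto $K_{S+j}$, so it pulls Haar null sets back to Haar null sets, which gives (2.1). This case includes all linear maps on $\mathbb R^d$.

(iii) For $i\ne j$, the law of $(\pi_i,\pi_j)$ is absolutely continuous with respect to the product of its marginals. Take $\pi_S$ constant for $|S|\ge2$.

Any σ-finite measure absolutely continuous with respect to $\mu$ is also covered, since its density can be absorbed into the weights or the integrands.

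We now describe the optimization problem. Let $\Omega$ be a Borel subset of $X\times Y$, where $Y$ is Polish, with nonempty sections $Y(x)$. Let $e:\Omega\to\mathbb R$ and $c_i:\Omega\to\mathbb R^{m_i}$ be Borel functions, and put $c=(c_1,\dots,c_k)$. A *selection* is a measurable $q$ with $q(x)\in Y(x)$. We abbreviate $c(\cdot,q(\cdot))$ to $c[q]$, and similarly for $e$. Let $\Phi$ be the set of selections for which $c[q]$ and the negative part of $e[q]$ are in $L^1$. For $q\in\Phi$ put

$$E(q)=\int e[q]\,d\mu,\qquad C(q)=(M_1c_1[q],\dots,M_kc_k[q]).$$

As in [21], $q^*\in\Phi$ is *optimal* if $E(q)\le E(q^*)$ whenever $q\in\Phi$ and $C(q)=C(q^*)$. A *multiplier* is a tuple $\lambda=(\lambda_i)$ with $\lambda_i\in L^0(\mathscr F_i;\mathbb R^{m_i})$, and

$$l_\lambda(x,y)=e(x,y)-\lambda(x)\cdot c(x,y).$$

The pair $(q^*,\lambda)$ satisfies the *pointwise multiplier rule* if $q^*(x)$ maximizes $l_\lambda(x,\cdot)$ over $Y(x)$ for a.e. $x$.

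A *mixture* consists of finitely many selections $q_n$ and measurable $\theta_n\ge0$ such that $\sum\theta_n=1$ and $\sum\theta_n|(c,e)[q_n]|\in L^1$. Its *mean* is $(\bar c,\bar e)=\sum\theta_n(c,e)[q_n]$, and its *cost* is $(M_i\bar c_i)_i$. A cost is *interior* if it is the cost of some mixture for which $\bar c(x)$ lies in the relative interior of the convex hull of $c(x,Y(x))$, for a.e. $x$. No uniform distance from the boundary is required.

We shall use one of two alternative hypotheses:

(a) for each $i$, almost all the conditional measures given $\pi_i$ are nonatomic;

(b) for each $x$, the set $\{(c(x,y),t):y\in Y(x),\ t\le e(x,y)\}$ is convex.

Besides standard facts on direct integrals and $C^*$-algebras, we use three theorems.

* *Von Neumann's selection theorem* (see [21, § 4]). A Borel subset of $X\times Y$ has a measurable projection on $X$, and a measurable selection over that projection.
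* *Komlós' theorem* [14]. A bounded sequence in $L^1$ has a subsequence all of whose subsequences have Cesàro means converging a.e. to one integrable function.
* *The minimax theorem* [19]. If $F$ is separately affine and separately continuous on a product of two convex sets, the first of them compact, then $\inf_\lambda\max_\theta F(\theta,\lambda)=\max_\theta\inf_\lambda F(\theta,\lambda)$.

## 3. Closure in $L^2$ off a small set

Condition (β) is assumed throughout §§ 3 and 4. It is preserved when a map is repeated in the list. By treating the columns of the matrices separately, we may thus assume that each $p_i$ takes values in $\mathbb R^m$ and each $g_i$ is scalar.

Put

$$\tau_n(x)=\max_{S,j}\int_{\{\kappa_{S,j}(x,\cdot)>n\}}\kappa_{S,j}(x,x')\,d\mu^{S+j}_x(x').$$

Then $\tau_n\to0$ a.e. For a measurable set $A$, put $a_i=M_i(1_A|p_i|^2)$. We call $A$ *regular* if $\tau_n\to0$ uniformly on $A$, each $p_i$ is bounded on $A$, and each $a_i$ is bounded away from zero on $\{a_i>0\}$.

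For regular $A$, the space

$$H_i=H_i(A)=\{1_Ap_ig:\ g\in L^2(\mathscr F_i)\}$$

is closed in $L^2(X;\mathbb R^m)$, because $\|1_Ap_ig\|^2=\int a_ig^2\,d\mu$. The orthogonal projection onto it is

$$P_if=1_Ap_i\,M_i(1_Ap_i\cdot f)/a_i, \tag{3.1}$$

taken as $0$ where $a_i=0$. We say $A$ is *$S$-closed* if $\sum_{i\in S}H_i$ is closed, and *good* if it is regular and $S$-closed for every $S$. Let

$$N_S=\Big\{u\in\bigoplus_{i\in S}H_i:\ \sum_i u_i=0\Big\}.$$

For $T\subset S$, we regard $N_T$ as a subspace of $N_S$.

**LEMMA 3.1.** *For $\varepsilon>0$, every measurable $W$ contains a regular $A$ with $\mu(W\setminus A)<\varepsilon$.*

*Proof.* By Egorov's theorem we can discard less than $\varepsilon/2$ of $W$ so that, on the remainder $A^0$, $\tau_n\to0$ uniformly and each $|p_i|$ takes values in $\{0\}\cup[1/K,K]$ for some $K$.

Let $X_i=\{p_i\ne0\}$ and $\gamma=\varepsilon/2k$. Run through the indices $i$ cyclically. At step $n$, form $A^{n+1}$ by removing from $A^n$ the set $X_i\cap\{M_i1_{A^n\cap X_i}<\gamma\}$. A fiber of $\pi_i$ is emptied of $X_i$ in this way at most once, and loses conditional measure less than $\gamma$ when that happens. So the total loss is at most $k\gamma$. For $A=\bigcap A^n$, each $M_i1_{A\cap X_i}$ takes values in $\{0\}\cup[\gamma,1]$, and hence $A$ is regular. ∎

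An operator on $L^2(\mu)$ which commutes with multiplication by bounded $\mathscr F_S$-measurable functions decomposes into operators on the spaces $L^2(\mu^S_x)$. We call these its *$S$-fibers*. This applies to $P_i$ for $i\in S$.

**LEMMA 3.2.** *Let $A$ be regular. If $\{i_1,\dots,i_n\}=S$, repetitions being allowed, then almost every $S$-fiber of $P_{i_n}\cdots P_{i_1}$ is compact.*

*Proof.* Let $\mathscr K_R$ be the norm closure of the set of operators having a bounded matrix kernel with respect to $\mu^R_x$. Such operators have Hilbert–Schmidt $R$-fibers, so almost all $R$-fibers of a member of $\mathscr K_R$ are compact. By (3.1), $P_i\in\mathscr K_{\{i\}}$. It therefore suffices to show that $P_j\mathscr K_R\subset\mathscr K_{R+j}$.

Let $T$ have a bounded kernel with respect to $\mu^R_x$. Then $P_jTf(x)$ is the integral of $f$ against a matrix measure. By (2.1) and (3.1), this measure has a density with respect to $\mu_x^{R+j}$ bounded by $K1_A(x)\kappa_{R,j}(x,x')$, for a constant $K$.

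Split the density according as $\kappa_{R,j}\le n$ or $\kappa_{R,j}>n$. The first part is bounded. The second is dominated by a positive operator with norm at most $K$ on $L^1$ and at most $K\sup_A\tau_n$ on $L^\infty$. Its norm on $L^2$ is thus at most $K(\sup_A\tau_n)^{1/2}$, which tends to $0$. ∎

Let $\Gamma$ be the operator matrix $(P_iP_j)_{i,j\in S}$, acting on $L^2(X;\mathbb R^m)^S$. Since $\langle\Gamma u,u\rangle=\|\sum P_iu_i\|^2$, the set $A$ is $S$-closed iff the spectrum of $\Gamma$ omits some interval $(0,b)$. The next proof follows the pattern by which the essential spectrum of an $N$-body operator is found from its subsystems [1].

**LEMMA 3.3.** *Let $A$ be regular and $(S-j)$-closed for each $j\in S$. Then on almost every $S$-fiber:*

(i) *the spectrum of $\Gamma$ omits an interval $(0,b)$, where $b>0$ may depend on the fiber;*

(ii) *the orthogonal complement of $\sum_{j\in S}N_{S-j}$ in $N_S$ has finite dimension.*

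*Proof.* Let $Q$ be the diagonal matrix with entries $P_i$. Form $\Gamma_j$ and $Q_j$ by replacing row and column $j$ of $\Gamma$ and $Q$ by zeros. For some $0<b_0\le1$, no $\Gamma_j$ has spectrum in $(0,b_0)$. Let $\chi$ be continuous, with $\chi(0)=0$ and $\chi=1$ on $[b_0,\infty)$. Then $\Pi_j=Q_j-\chi(\Gamma_j)$ is the orthogonal projection onto $N_{S-j}$. Put

$$\Delta=\Gamma+\sum_{j\in S}\Pi_j+I-Q.$$

Fix an $S$-fiber on which these spectral bounds hold and the countably many products in Lemma 3.2 are compact. We may assume its Hilbert space has infinite dimension, and we complexify it. Let $\mathscr A$ be the unital $C^*$-algebra generated by the $P_i$, $i\in S$, modulo compact operators, and let $J_i$ be the closed ideal generated by $P_i$. By Lemma 3.2, the product of all the $J_i$ is zero.

In an irreducible representation, an ideal with nonzero image has dense range. Hence each irreducible representation $\rho$ of $\mathscr A$ annihilates some $P_j$. Applying $\rho$ entrywise, we then have $\rho(\Gamma)=\rho(\Gamma_j)$ and $\rho(Q)=\rho(Q_j)$, so

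$$\rho(\Delta)\ge\rho(\Gamma+\Pi_j+I-Q)=\rho\big(\Gamma_j+I-\chi(\Gamma_j)\big)\ge b_0I.$$

The essential spectrum of $\Delta$ therefore lies in $[b_0,\infty)$. Thus $\ker\Delta$ has finite dimension, and the spectrum of $\Delta$ omits some interval $(0,b)$.

The terms $\Gamma$, $\Pi_j$ and $I-Q$ are nonnegative, so $\ker\Delta$ is the intersection of their kernels, which is the space in (ii). The projections $\Pi_j$ and $I-Q$ have their ranges in $\ker\Gamma$. Hence $\Delta=\Gamma$ on $(\ker\Gamma)^\perp$, and (i) follows. ∎

We wish to discard the fibers on which $b$ is small. Doing so cuts into the fibers of the other maps, and the next lemma limits the damage.

**LEMMA 3.4.** *Let $A$ be regular. There is a constant $K$ such that, for every $S$ and every $B\in\mathscr F_S$, there exists $B'\in\mathscr F_S$ with $B\subset B'$ and $\mu(B')\le K\mu(B)$, for which $A'=A\setminus B'$ is regular and is $T$-closed whenever $A$ is $T$-closed.*

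*Proof.* Choose $K_0$ and $\gamma>0$ so that $|p_i|^2\le K_0$ on $A$ and $a_i\ge\gamma$ on $\{a_i>0\}$. Choose $b>0$ so that, whenever $A$ is $T$-closed,

$$\Big\|\sum_{i\in T}u_i\Big\|\ge b\|u\|\quad\text{for } u\in\bigoplus_{i\in T}H_i(A),\ \ u\perp N_T. \tag{3.2}$$

Take $\delta>0$ with $K_0\delta\le\gamma/2$ and $kK_0\delta/\gamma\le b^2/4$. For $D\in\mathscr F_R$, (2.1) gives $M_j1_D\le nM_{R+j}1_D+\tau_n$. Hence there is a $\delta'>0$, independent of $R$, $j$ and $D$, such that

$$M_j1_D\le2^{-k}\delta\quad\text{on } A\cap\{M_{R+j}1_D\le\delta'\}. \tag{3.3}$$

Put $B_S=B$. For $R$ properly containing $S$, define recursively

$$B_R=\bigcup_{j\in R\setminus S}\{M_R1_{B_{R-j}}>\delta'\}\in\mathscr F_R.$$

Let $B'=\bigcup_{R\supset S}B_R$. Then $B'\in\mathscr F_S$, and Markov's inequality gives $\mu(B')\le K\mu(B)$, with $K$ depending only on $k$ and $\delta'$.

On $A'$, we have $M_j1_{B_R}=1_{B_R}=0$ if $j\in R$, while (3.3) applies to $B_R$ if $j\notin R$. So $M_j1_{B'}\le\delta$ on $A'$. As this function is $\mathscr F_j$-measurable,

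$$M_j1_{B'}\le\delta\quad\text{on } L_j=\{M_j1_{A'}>0\}. \tag{3.4}$$

Now $M_j(1_{A'}|p_j|^2)$ vanishes off $L_j\cap\{a_j>0\}$, and on that set it is at least $\gamma-K_0\delta\ge\gamma/2$. Thus $A'$ is regular.

Suppose $A$ is $T$-closed and $s\in\sum_{i\in T}H_i(A')$. Consider the $u\in\bigoplus_{i\in T}H_i(A)$ such that $u_i=0$ off $L_i$ and $1_{A'}\sum u_i=s$. They form a nonempty closed affine subspace; let $u$ be its element of least norm.

If $v\in N_T$, then $(1_{L_i}v_i)_i$ is a direction of this subspace, since $A'\subset L_i$. So $u$ is orthogonal to $(1_{L_i}v_i)_i$, and hence to $v$. Also, (3.4) gives $\|1_{B'}u_i\|^2\le(K_0\delta/\gamma)\|u_i\|^2$. By (3.2),

$$b\|u\|\le\|s\|+\sum_i\|1_{B'}u_i\|\le\|s\|+\tfrac b2\|u\|.$$

Each such $s$ therefore has a representation $(1_{A'}u_i)_i$ of norm at most $2\|s\|/b$. It follows that $A'$ is $T$-closed. ∎

**THEOREM 3.5.** *For $\varepsilon>0$, every measurable $W$ contains a good set $A$ with $\mu(W\setminus A)<\varepsilon$.*

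*Proof.* Begin with Lemma 3.1, and treat the nonempty sets $S$ in order of increasing size. Suppose $A$ is regular and is $T$-closed for each $T$ preceding $S$.

Let $B$ be the union of the $S$-fibers on which $\Gamma$ has spectrum in $(0,b)$, i.e., on which $\Gamma^2\ge b\Gamma$ fails. Then $B\in\mathscr F_S$, and $\mu(B)\to0$ as $b\to0$ by Lemma 3.3 (i). Take $B'$ from Lemma 3.4. Since $K$ does not depend on $b$, we can make $\mu(B')$ as small as we wish.

The set $A\setminus B'$ is regular and remains $T$-closed for the earlier $T$. Because $B'\in\mathscr F_S$, its operator matrix for $S$ is $1_{X\setminus B'}\Gamma$, which has no spectrum in $(0,b)$. So it is $S$-closed as well. Finitely many such steps complete the proof. ∎

## 4. Closure in measure

Theorem 3.5 will represent a limit of sums as a sum off any small set. Two such representations differ by a relation $\sum p_ig_i=0$ which holds on most of $X$. We must show that this relation is close to one which holds on all of $X$.

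We regard $g=(g_1,\dots,g_k)$ as an element of $L^0(X;\mathbb R^k)$. With the convention that $g_i=0$ for $i\notin S$, put

$$\mathscr N_S(W)=\Big\{g:\ g_i\in L^2(\mathscr F_i),\ \sum_{i\in S}p_ig_i=0\text{ on }W\Big\},$$

$$\mathscr R_S=\Big\{g:\ g_i\in L^0(\mathscr F_i),\ \sum_{i\in S}p_ig_i=0\text{ on }X\Big\}.$$

**LEMMA 4.1.** *Let $A$ be good, $S\ne\varnothing$ and $\varepsilon>0$. There exist a set $O$ with $\mu(O)>1-\varepsilon$ and $z^1,\dots,z^r\in L^0(X;\mathbb R^k)$ such that*

$$1_O\,\mathscr N_S(A)\subset\mathbf{cl}\Big(\sum_{j\in S}\mathscr N_{S-j}(A)+\sum_{l=1}^rL^0(\mathscr F_S)z^l\Big).$$

*Proof.* If $S=\{i\}$, take $O=X$ and let $z^1$ be the $i$th unit vector.

Let $|S|\ge2$. The part of $g_i$ carried by $\{a_i=0\}$ belongs to $\mathscr N_{\{i\}}(A)$, so we need only consider $g$ with $g_i=0$ on $\{a_i=0\}$ for each $i$. On such $g$, the map $g\mapsto(1_Ap_ig_i)_{i\in S}$ is an isomorphism onto $\bigoplus_{i\in S} H_i$. It commutes with multiplication by $\mathscr F_S$-measurable functions and matches $\mathscr N_T(A)$ with $N_T$.

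Now $N_S$ is the sum of the $L^2$ closure of $\sum N_{S-j}$ and the complement described in Lemma 3.3 (ii). For large $r$, the fibers of that complement have dimension at most $r$ on a set $O\in\mathscr F_S$ with $\mu(O)>1-\varepsilon$. Let the $z^l$ correspond to a measurable orthonormal basis of these fibers, padded with zeros. ∎

An *$\mathscr F$-module* is a subspace of $L^0(X;\mathbb R^k)$ which is stable under multiplication by bounded $\mathscr F$-measurable functions. A closed one is also stable under multiplication by $L^0(\mathscr F)$ and under pasting along countable $\mathscr F$-measurable partitions. The use of measurable subsequences in the next proof is taken from arbitrage theory [13].

**LEMMA 4.2.** *Let $U_1\supset U_2\supset\dots\supset U$ be closed $\mathscr F$-modules, with $U_1\subset\mathbf{cl}\big(U+\sum_{l=1}^rL^0(\mathscr F)z^l\big)$. For $\varepsilon>0$ there exist $n$ and $O\in\mathscr F$ with $\mu(O)>1-\varepsilon$ such that $1_OU_{n'}=1_OU_n$ for all $n'\ge n$.*

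*Proof.* We first show that $U+L^0(\mathscr F)z$ is closed. Let $D_0$ be an $\mathscr F$-set, maximal up to null sets, with $1_{D_0}z\in U$. Suppose $u_n+t_nz\to v$ a.e., where $u_n\in U$ and $t_n\in L^0(\mathscr F)$. We may assume $t_n=0$ on $D_0$.

On $D=\{\sup|t_n|=\infty\}$, choose $\mathscr F$-measurable indices $n_j$ with $|t_{n_j}|\ge j$. Division by $t_{n_j}$ shows that $1_Dz\in U$. Since $D$ is disjoint from $D_0$, it is null. We can therefore choose $\mathscr F$-measurable $n_j\to\infty$ along which $t_{n_j}$ tends to the finite function $t=\liminf t_n$. Then $v-tz\in U$, as required.

By iteration, $U+\sum L^0(\mathscr F)z^l$ is closed. Hence $U_n=U+\{\sum t_lz^l:t\in T_n\}$, where

$$T_n=\Big\{t\in L^0(\mathscr F;\mathbb R^r):\ \sum t_lz^l\in U_n\Big\}.$$

Let $T_n(x)\subset\mathbb R^r$ be spanned by the values at $x$ of a countable dense subset of $T_n$. Being a closed module, $T_n$ consists of all $\mathscr F$-measurable sections of $T_n(\cdot)$. The subspaces $T_n(x)$ decrease with $n$, so they are eventually constant for a.e. $x$. Take $n$ large, and let $O$ be the set where they are constant from $n$ on. ∎

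**THEOREM 4.3.** *For each $S$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. If $\mu(W)>1-\delta$, there is a set $O$ with $\mu(O)>1-\varepsilon$ such that*

$$1_O\,\mathscr N_S(W)\subset\mathbf{cl}(1_O\mathscr R_S). \tag{4.1}$$

*Proof.* We use induction on $|S|$, the empty set being trivial. Suppose the statement fails for $S$ and $\varepsilon$. Then there are sets $W^n$, with $\mu(W^n)>1-2^{-n}$, for which no $O$ serves. No $O$ serves for the smaller sets $W_n=\bigcap_{l\ge n}W^l$ either, and these increase to $X$. Put

$$G_n=\mathscr N_S(W_n)+\mathscr R_S.$$

These are decreasing $\mathscr F_S$-modules. We claim that for each $\eta>0$ there exist $n$ and $O$, with $\mu(O)>1-\eta$, such that

$$1_OG_n\subset\mathbf{cl}(1_OG_{n'})\quad\text{for all } n'. \tag{4.2}$$

By Theorem 3.5, for large $n_0$ there is a good set $A\subset W_{n_0}$ of measure as near $1$ as we wish. Apply the induction hypothesis to $A$ and each $S-j$, and apply Lemma 4.1 to $A$ and $S$. Intersecting the resulting sets, and noting that $\mathscr R_{S-j}\subset\mathscr R_S$, we obtain $O'$ with $\mu(O')>1-\eta/2$ and

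$$1_{O'}G_{n_0}\subset\mathbf{cl}\Big(1_{O'}\mathscr R_S+\sum_{l=1}^rL^0(\mathscr F_S)1_{O'}z^l\Big).$$

Lemma 4.2 now applies to $U=\mathbf{cl}(1_{O'}\mathscr R_S)$ and $U_n=\mathbf{cl}(1_{O'}G_n)$, $n\ge n_0$. Intersecting the set it provides with $O'$ proves (4.2).

For $\nu=1,2,\dots$, take $n_\nu$ and $O_\nu$ from (4.2) with $\eta=2^{-\nu}\varepsilon$. We may assume $n_\nu$ is strictly increasing. Let $O=\bigcap O_\nu$, so that $\mu(O)>1-\varepsilon$. Given $g^1\in G_{n_1}$ and $\alpha>0$, choose successively $g^{\nu+1}\in G_{n_{\nu+1}}$ with

$$\mu\big(O_\nu\cap\{|g^{\nu+1}-g^\nu|>2^{-\nu}\alpha\}\big)<2^{-\nu}\alpha.$$

By the Borel–Cantelli lemma, $g^\nu$ converges a.e. on $X$. The limit $g$ satisfies $\sum p_ig_i=0$ on every $W_n$, so $g\in\mathscr R_S$. On $O$ we have $|g-g^1|\le\alpha$, apart from a set of measure at most $\alpha$. Since $O$ depends on neither $g^1$ nor $\alpha$, it serves in (4.1) for $W_{n_1}$. This is a contradiction. ∎

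**THEOREM 4.4.** *Under Condition* (β), *the maps $\pi_1,\dots,\pi_k$ have the closure property.*

*Proof.* Let $s\in\mathbf{cl}\,V$. By truncation, $s$ is the a.e. limit of sums $s_n$ with bounded coefficients. Let $S=\{1,\dots,k\}$, and let $\delta_\nu$ correspond to $\varepsilon=2^{-\nu}$ in Theorem 4.3. We take $\delta_\nu$ decreasing and at most $2^{-\nu}$.

By Egorov's theorem and Theorem 3.5, there are good sets $A_\nu$, with $\mu(A_\nu)>1-\delta_\nu/2$, on each of which $s_n\to s$ uniformly. Since $\sum_iH_i(A_\nu)$ is closed,

$$s=\sum_ip_ig_i^\nu\ \text{ on } A_\nu,\qquad\text{for some } g^\nu_i\in L^2(\mathscr F_i).$$

Then $g^{\nu+1}-g^\nu\in\mathscr N_S(A_\nu\cap A_{\nu+1})$. By Theorem 4.3 there is an $r^\nu\in\mathscr R_S$ with

$$\mu\{|g^{\nu+1}-g^\nu-r^\nu|>2^{-\nu}\}<2^{1-\nu}.$$

Hence $g^\nu-r^1-\dots-r^{\nu-1}$ converges a.e. to some $g$, whose $i$th component is $\mathscr F_i$-measurable. Almost every point lies in all but finitely many $A_\nu$, so $s=\sum p_ig_i$. ∎

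## 5. Necessity of the pointwise multiplier rule

We return to the problem of § 2, and first show that mixtures give no advantage.

**LEMMA 5.1.** *Suppose either* (b) *holds, or* (a) *and Condition* (β) *hold. For each mixture, with mean $(\bar c,\bar e)$, there is a $q\in\Phi$ of the same cost with $E(q)\ge\int\bar e\,d\mu$.*

*Proof.* Under (b), apply von Neumann's theorem to $\{(x,y)\in\Omega:c(x,y)=\bar c(x),\ e(x,y)\ge\bar e(x)\}$, using a Borel version of the mean.

Assume (a) and (β). We claim that, for bounded scalar weights $p_i$ and a set $W$ of positive measure, there is a bounded $h\ne0$, vanishing off $W$, with $M_i(p_ih)=0$ for all $i$. Repetition of the maps is allowed here.

If the claim fails, the sums $\sum p_ig_i$ with bounded $g_i$ are dense in $L^1(W)$. By Egorov's theorem, there is a subset of positive measure on which every member of a countable dense subset of $L^2(W)$ is a uniform limit of such sums. Take a good set $A$ of positive measure within it. Then $\sum H_i=L^2(A)$, so $\sum P_i\ge bI$ on $L^2(A)$ for some $b>0$.

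By (a), for each $i$ we can partition $X$ into $n$ sets, each of conditional measure $1/n$ given $\mathscr F_i$. Intersecting these partitions gives $D\subset A$ with $\mu(D)>0$ and $M_i1_D\le1/n$ for all $i$. By (3.1), $\langle P_i1_D,1_D\rangle\le K\mu(D)/n$, with $K$ independent of $n$. For large $n$ this is a contradiction, and the claim follows.

We finish by Lindenstrauss' extreme point argument [16]. Partition $X$ into countably many pieces on each of which all the $z_n=(c,e)[q_n]$ are bounded. On one piece, consider all systems of mixing weights $\theta'$ which give the same values as $\theta$ to

$$M_i\Big(\sum_n\theta'_nc_i[q_n]\Big)\quad(1\le i\le k),\qquad\int\sum_n\theta'_ne[q_n]\,d\mu,\qquad\int\sum_n\theta'_n|z_n|\,d\mu,$$

where the integrands are set to zero off the piece. These systems form a weak\* compact convex set, which has an extreme point.

Suppose two weights of the extreme point both exceed some $\eta>0$ on a set of positive measure. The claim, with the two scalar conditions attached to $\pi_1$, provides an $h$ such that $\pm h$ can be transferred between them without changing the displayed quantities. This contradicts extremality. So the extreme point chooses a single $q_n$ at a.e. point of the piece.

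Pasting the pieces gives $q$. The last displayed quantity ensures that $(c,e)[q]\in L^1$, so the others may be summed over the pieces. ∎

The next proof extracts a limit from approximate multipliers by convex combinations, as is done in transport duality [5]. Theorem 4.4 shows that the limit comes from a multiplier.

**THEOREM 5.2.** *Suppose Condition* (β) *holds, either* (a) *or* (b) *holds, $q^*$ is optimal, and $E(q^*)<\infty$. Then:*

(i) *there is a multiplier $\lambda$ such that, for every $q\in\Phi$ with $C(q)=C(q^*)$,*

$$l_\lambda(x,q(x))\le l_\lambda(x,q^*(x))\quad\text{for a.e. }x;$$

(ii) *if the cost $C(q^*)$ is interior, there is a multiplier $\lambda$ such that $(q^*,\lambda)$ satisfies the pointwise multiplier rule.*

*Proof.* Call a mean *feasible* if its cost is $C(q^*)$. Let $z^0=(c^0,e^0)=(c,e)[q^*]$. Since $L^1$ is separable, we can choose means $z^j=(c^j,e^j)$, $j\ge1$, which are dense among all means and whose feasible members are dense among the feasible means. In case (ii), let $z^1$ be a feasible mean which shows that the cost is interior. Put

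$$d^j_\lambda=e^j-e^0-\lambda\cdot(c^j-c^0).$$

Fix $n$ and let $F(\theta,\lambda)=\int\sum_{j=0}^n\theta_jd^j_\lambda\,d\mu$. Here $\lambda$ ranges over the bounded multipliers, and $\theta$ ranges over the weak\* compact set of measurable weights with $\theta_j\ge0$ and $\sum\theta_j=1$.

The function $\sum\theta_jz^j$ is a mean. If it is not feasible, then $\inf_\lambda F=-\infty$. If it is feasible, then $F$ does not depend on $\lambda$, and $F\le0$ by Lemma 5.1 and optimality. Since $d^0_\lambda=0$, the minimax theorem gives a bounded multiplier $\lambda^n$ with

$$\int\max_{j\le n}\,(d^j_{\lambda^n})^+\,d\mu\le2^{-n}. \tag{5.1}$$

Consequently

$$\limsup_n d^j_{\lambda^n}\le0\quad\text{a.e., for every } j. \tag{5.2}$$

For feasible $z^j$, the integral of $d^j_{\lambda^n}$ does not depend on $n$. With (5.1), this bounds the sequence $d^j_{\lambda^n}$ in $L^1$. By Komlós' theorem and diagonal selection, we can replace the $\lambda^n$ by the Cesàro means of a subsequence so that

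$$\sup_n|\lambda^n\cdot(c^j-c^0)|<\infty\quad\text{a.e.} \tag{5.3}$$

for every feasible $z^j$. This replacement preserves (5.2).

We show that in case (ii), (5.3) holds for all $j$. First,

$$(c,e)(x,Y(x))\ \text{ lies in the closure of }\{z^j(x):j\ge1\},\quad\text{for a.e. }x. \tag{5.4}$$

Otherwise von Neumann's theorem gives a selection, on a set of positive measure, along which $(c,e)$ is bounded and lies outside that closure. Extending it by $q^*$ contradicts the density of the $z^j$.

By (5.4), the convex hull $J(x)$ of the points $c^j(x)$ has the same relative interior as the convex hull of $c(x,Y(x))$. The affine functions $v\mapsto-\lambda^n(x)\cdot(v-c^0(x))$ are bounded above in $n$ at each point of $J(x)$, by (5.2). They are bounded at $c^1(x)$, by (5.3). For each $j$, the relative interior point $c^1(x)$ is a convex combination, with positive coefficients, of $c^j(x)$ and a point of $J(x)$. So they are bounded below at $c^j(x)$ too, which is (5.3).

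Let $\mathscr J$ be the set of feasible indices in case (i), and the set of all indices in case (ii). Let $p(x)$ be the orthogonal projection onto the span of $\{c^j(x)-c^0(x):j\in\mathscr J\}$. It is measurable, by the Gram–Schmidt process. By (5.3), $\sup_n|p\lambda^n|<\infty$ a.e.

The sequence $p\lambda^n$ is thus bounded in $L^2$ of a finite measure equivalent to $\mu$. By Mazur's lemma, suitable convex combinations of its tails converge a.e., and (5.2) holds for these combinations as well. By Theorem 4.4, the limit equals $p\lambda$ for a multiplier $\lambda$. For $j\in\mathscr J$, the function $d^j_\lambda$ depends on $\lambda$ only through $p\lambda$. Hence

$$d^j_\lambda\le0\quad\text{a.e., for } j\in\mathscr J. \tag{5.5}$$

Now (ii) follows from (5.4) and (5.5). For $q$ as in (i), optimality gives $E(q)<\infty$, so $(c,e)[q]$ is a feasible mean. It is an a.e. limit of feasible $z^j$, and (5.5) gives (i). ∎

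**THEOREM 5.3.** *For arbitrary Borel maps $\pi_1,\dots,\pi_k$, the following are equivalent:*

(i) *the maps have the closure property;*

(ii) *in every problem satisfying* (b), *each optimal $q^*$ with finite $E(q^*)$ and interior cost satisfies the pointwise multiplier rule with some multiplier.*

*Proof.* Under (b), the preceding proof uses Condition (β) only through the closure property. So (i) implies (ii).

Assume (ii). As in § 3, it suffices to consider column weights $p_i$, with the maps repeated as needed. Let $s$ be the a.e. limit of sums $s_n$ with bounded coefficients. Put $w=(1+\sup_n|s_n|^2+\sum_i|p_i|^2)^{-1}$, and define

$$Y(x)=\mathbb R^m,\qquad c_i(x,y)=w\,p_i\cdot y,\qquad e(x,y)=w\,\big(s\cdot y-\tfrac12|y|^2\big).$$

Then (b) holds, and the cost $0$ is interior. Since $e\le1-w|y|^2/4$, each $q\in\Phi$ has $\int w|q|^2\,d\mu<\infty$.

If also $C(q)=0$, then $\int w\,s_n\cdot q\,d\mu=0$. By dominated convergence $\int w\,s\cdot q\,d\mu=0$, so $E(q)\le0$. Thus $q^*=0$ is optimal. The pointwise rule for $q^*$ says exactly that $s=\sum p_i\lambda_i$. ∎

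*Remark* 5.4. Suppose $(q^*,\lambda)$ satisfies the rule, $C(q)=C(q^*)$, and each $\lambda_i\cdot(c_i[q]-c_i[q^*])$ is integrable. Integration then gives $E(q)\le E(q^*)$. The following example shows that integrability can be neither dropped from this statement nor added to Theorem 5.2.

Let $X=\{1,2,\dots\}$, $\mu\{n\}=2^{-n}$ and $Y(x)=\mathbb R$. The fibers of $\pi_1$ are the pairs $\{n,n+1\}$ with $n$ odd. Those of $\pi_2$ are $\{1\}$ and the pairs with $n$ even. Remark 2.1 (iii) applies. On a fiber $\{n,n+1\}$ of $\pi_i$, put $c_i(n,y)=y$ and $c_i(n+1,y)=-2y$; also put $c_2(1,y)=0$. The allocations of cost $0$ are then the constants.

Let $e(n,y)=2^nt_ny$, where $\sum|t_n|<\infty$. Then $q^*=0$ is optimal iff $\sum t_n=0$. However, it always satisfies the rule, and the multiplier on $\{n,n+1\}$ must be $2^n(t_1+\dots+t_n)$. If these partial sums equal $1/n$, then $q^*$ is optimal and the multiplier is not integrable.

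*Remark* 5.5. Take $Y(x)=[0,u(x)]$, $c_i(x,y)=y$ and $e(x,y)=f(x)y$, with $u$ and $fu$ integrable. This is transport under a capacity constraint. Suppose Condition (β) holds and some $q_0$ with the prescribed marginals satisfies $0<q_0<u$ a.e. By Theorem 5.2, each optimum has measurable potentials $\lambda_i$ such that it equals $u$ where $f>\sum\lambda_i$ and equals $0$ where $f<\sum\lambda_i$. For two marginals, Korman, McCann and Seis [15] obtained integrable potentials under continuity, compactness and positivity hypotheses.

## 6. Results on groups and on entropy

For quotient maps of groups, the hypothesis of § 4 is exactly what is needed.

**THEOREM 6.1.** *Let $X$ be a second countable locally compact abelian group, let $\mu$ be equivalent to Haar measure, and let $\pi_i$ be the quotient map by a closed subgroup $K_i$. The following are equivalent:*

(i) *$K_S=\sum_{i\in S}K_i$ is closed for every nonempty $S$;*

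(ii) *Condition* (β) *holds;*

(iii) *the maps have the closure property;*

(iv) *the pointwise rule is necessary in the sense of Theorem* 5.3 (ii).

*Proof.* By Remark 2.1 and Theorems 4.4 and 5.3, we need only show that (iii) implies (i). Suppose (iii) holds and $K_S$ differs from its closure $H$.

The restriction map of dual groups $\hat H\to\prod_{i\in S}\hat K_i$ is injective. If it were a topological embedding, its image would be closed, and by Pontryagin duality addition would map $\prod K_i$ onto $H$. So there are characters $\chi_n$ of $H$ which stay outside a neighborhood of $1$ in $\hat H$, while their restrictions tend to $1$ in each $\hat K_i$. Extend them to $X$.

The restriction map $\hat X\to\hat K_i$ is open and onto. Hence there are characters $\eta_{n,i}\to1$ in $\hat X$ which agree with $\chi_n$ on $K_i$. Then $g^n_i=\chi_n/\eta_{n,i}$ is $\mathscr F_i$-measurable, and $g_i^n-\chi_n\to0$ in measure.

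By (iii), the map $g\mapsto(g_i-g_j)_{i,j\in S}$ on $\prod_{i\in S} L^0(\mathscr F_i;\mathbb C)$ has closed range. The open mapping theorem for complete metrizable vector spaces therefore gives functions $r_n$, measurable for every $\mathscr F_i$ with $i\in S$, such that $\chi_n-r_n\to0$ in measure. We pass to a subsequence which converges a.e.

As an element of $L^0$, each $r_n$ is invariant under $K_S$. Translation is continuous in $L^0$, so $r_n$ is invariant under $H$. For each $h\in H$, it follows that $\chi_n(x+h)-\chi_n(x)\to0$ for a.e. $x$, i.e., $\chi_n(h)\to1$. By dominated convergence, a pointwise convergent sequence of characters with limit $1$ converges to $1$ in $\hat H$. This contradicts the choice of $\chi_n$. ∎

For instance, the rule is necessary in this sense for budgets along any finitely many directions in $\mathbb R^d$. It can fail on $\mathbb R$ when one budget is assigned to each phase modulo $1$ and another to each phase modulo $\sqrt2$.

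Finally, let $H(P|R)$ denote relative entropy. The next result gives the product formula of the Schrödinger problem for overlapping marginals, with no restriction on the zeros of the reference density.

**COROLLARY 6.2.** *Suppose Condition* (β) *holds and $R$ is a probability measure with $R\ll\mu$. Let $\mathscr P$ be the set of probability measures $P$ which have prescribed images under $\pi_1,\dots,\pi_k$ and satisfy $H(P|R)<\infty$. If $\mathscr P\ne\varnothing$, the minimizer $P^*$ of $H(\cdot|R)$ over $\mathscr P$ has the form*

$$\frac{dP^*}{dR}=1_B\exp\sum_{i=1}^kg_i,\qquad g_i\in L^0(\mathscr F_i),$$

*where $P(B)=1$ for every $P\in\mathscr P$. If some member of $\mathscr P$ is equivalent to $R$, the factor $1_B$ may be omitted.*

*Proof.* By [9, Theorems 2.1 and 2.2], the minimizer exists, and $H(P|R)\ge H(P|P^*)+H(P^*|R)$ for $P\in\mathscr P$. So every $P\in\mathscr P$ is carried by $B=\{dP^*/d\mu>0\}$.

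Let $f=dP^*/dR$; then $\log f\in L^1(P^*)$. We recall Csiszár's argument. Let $h$ be bounded and orthogonal in $L^2(P^*)$ to all bounded $\mathscr F_i$-measurable functions, for every $i$. Then $(1+th)P^*\in\mathscr P$ for small $|t|$, and differentiation at $t=0$ gives $\int h\log f\,dP^*=0$.

By the Hahn–Banach theorem, $\log f$ is a limit in $L^1(P^*)$ of sums $\sum g^n_i$, with $g_i^n$ bounded and $\mathscr F_i$-measurable. These sums converge in $\mu$-measure on $B$. Theorem 4.4, with every $p_i=1_B$, completes the proof. ∎

*Remark* 6.3. Outside the setting of Theorem 6.1, we have proved only that Condition (β) is sufficient for the closure property. We have not determined which general systems of nonlinear maps have that property.
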